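# A Short Proof of the Regression Characterization of Partially Linear Invertible CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially linear invertible canonical correlation analysis (PLiCCA) seeks an invertible encoding of one data view whose coordinates correlate with linear functions of another. Its central theorem, due to Buenfil and Lila (2026), asserts that it can be solved by a nonlinear regression followed by whitening. We prove this equivalence by completing one square and observing that the rescaled whitening map is a contraction. The argument covers every class of encoders, provided that the whitened encoder is feasible for PLiCCA. This proviso is necessary, and it is missing from the published theorem, which we show to be false as printed for both of its constraint sets. Imposing invertibility after whitening restores the equivalence unconditionally and leaves the PLiCCA problem unchanged. We also give a short proof of the accompanying existence theorems, without their compact support assumption.

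## 1 INTRODUCTION

An auxiliary data view can help to interpret the latent coordinates of a complex target view. Buenfil and Lila (2026), henceforth BL, develop this idea through canonical correlation analysis (CCA). Given a target $Y\in\mathbb R^q$ and auxiliary variables $X\in\mathbb R^p$, their PLiCCA problem asks for an encoder $g$ and a matrix $T$ such that $g(Y)$ and $T^\top X$ have identity covariance and are as correlated as possible. A constraint set $\mathcal C$ keeps the encoder approximately invertible.

The main theorem of BL, their Theorem 3.3, replaces this problem with a least-squares regression in which the covariance of the encoder is only bounded below. Both of their estimators rest on it. Their proof eliminates the regression matrix through the normal equations and rewrites the loss as a trace. It then applies a variational lemma for singular values and the classical solution of linear CCA.

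We instead map each problem into the other and compare the objectives directly. The only matrix decomposition involved is the one in the statement of the theorem.

**Contributions.**

(i) We give a short proof of the regression characterization, including the recovery formulas, for an arbitrary class $\mathcal C$ (Theorem 3.2). The recovered pair is optimal as soon as it is feasible, so no weaker hypothesis is possible. We allow a singular covariance for $X$ and zero canonical correlations.

(ii) We show that feasibility can fail for both constraint sets of BL, so their Theorem 3.3 cannot be proved exactly as printed (Proposition 4.1). We then give valid forms of it for those sets, one of which characterizes their original PLiCCA problem with no added hypothesis (Corollary 4.1).

(iii) We prove their two existence theorems together, under weaker assumptions and without passing through regression (Theorem 3.1).

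## 2 BACKGROUND AND RELATED WORK

CCA goes back to Hotelling (1936). Michaeli et al. (2016) solved the partially linear problem when the encoder is unrestricted. The invertibility constraints, the covariance lower bound and the statements we revisit are due to BL, which is the closest earlier work. We know of no other proof of their results.

Regression formulations of linear CCA appear in Wang and Zhou (2021), Buenfil and Lila (2024), and Donnat and Tuzhilina (2026). In particular, the linear case of the recovery formulas below is in Theorem 2.1 of Buenfil and Lila (2024).

Our ingredients are standard. The square we complete is the textbook formula for the error of a simple regression. It underlies the link between optimal transformations and maximal correlation in Breiman and Friedman (1985). Chapman et al. (2024) assume a final linear layer in order to relate an unconstrained loss to deep CCA, and our stability condition plays the same role. The use of the Arzelà–Ascoli theorem for existence is taken from BL.

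## 3 PLiCCA

### 3.1 Population problem

Let $X$ be centered and square integrable, and let $Y$ take values in a Borel set $K\subseteq\mathbb R^q$. An *encoder* is a measurable map $h:K\to\mathbb R^d$ such that $h(Y)$ is centered and square integrable. We write $\Sigma_Z$ for the covariance of a random vector $Z$, and abbreviate $\Sigma_{h(Y)}$ to $\Sigma_h$. Norms are Euclidean for vectors and spectral for matrices.

For an encoder $g$ and $T=[\theta_1,\dots,\theta_d]\in\mathbb R^{p\times d}$, set

$$\rho_i\equiv\mathbb E\left[g_i(Y)\,\theta_i^\top X\right],\qquad \Phi(g,T)\equiv\sum_{i=1}^d\rho_i^2 .$$

Fix $a>0$ and a class $\mathcal C$ of encoders. The PLiCCA problem, equation (8) of BL, is

$$\text{maximize }\ \Phi(g,T)\quad\text{subject to}\quad \sqrt a\,g\in\mathcal C,\quad \Sigma_g=\Sigma_{T^\top X}=I_d. \tag{P}$$

We assume throughout that $\operatorname{rank}\Sigma_X\ge d$, since otherwise no $T$ is feasible.

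### 3.2 The invertibility constraint sets

For constants $m,M,\varepsilon>0$, BL consider two classes.

- $\mathcal C_{\rm VAE}$ consists of the $M$-Lipschitz encoders $h$ that have an $m$-Lipschitz decoder $f:\mathbb R^d\to\mathbb R^q$ with $\mathbb E[f(h(Y))]=0$ and $\mathbb E\|Y-f(h(Y))\|^2\le\varepsilon$.
- $\mathcal C_{\rm NF}$ consists of the encoders with $m\|y-y'\|\le\|h(y)-h(y')\|\le M\|y-y'\|$ for all $y,y'\in K$. Here $q=d$, and $Y$ stands for the reduced representation that BL call $W$.

**Theorem 3.1** *Suppose that $\mathbb E\|Y\|^2<\infty$ and that $\mathcal C$ is $\mathcal C_{\rm VAE}$ or $\mathcal C_{\rm NF}$. If (P) has a feasible pair, then it has a solution.*

**Remark 1** *Taking $a=1$, $K$ compact and $\Sigma_X$ invertible gives Theorems 3.1 and 3.2 of BL. Feasibility, which is partly implicit in their statements, is plainly necessary.*

### 3.3 Connection to regression

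For an encoder $h$ and $B\in\mathbb R^{p\times d}$, let $L(h,B)\equiv\mathbb E\|h(Y)-B^\top X\|^2$. The regression problem, equation (9) of BL, is

$$\text{minimize }\ L(h,B)\quad\text{subject to}\quad h\in\mathcal C,\quad \Sigma_h\succeq aI_d. \tag{R}$$

Let $\Phi^*$ and $L^*$ be the optimal values of (P) and (R), with $\sup\varnothing=-\infty$ and $\inf\varnothing=+\infty$. Two maps connect the problems.

**From (R) to (P).** Given $(h,B)$ feasible for (R), BL choose an orthogonal $\tilde H$ and a real $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with

$$\Sigma_h^{-1/2}B^\top\Sigma_XB\,\Sigma_h^{-1/2}=\tilde H\Lambda^2\tilde H^\top, \tag{1}$$

and set

$$H=\Sigma_h^{-1/2}\tilde H,\qquad g=H^\top h,\qquad T=BH\Lambda^{-1}. \tag{2}$$

We call $(g,T)$ an *output* of $(h,B)$.

Equation (1) says that $H^\top B^\top X$ has covariance $\Lambda^2$. Hence the variables $\theta_i^\top X$ with $\lambda_i\neq0$ are orthonormal in $L^2$. If $\lambda_i=0$, the $i$th coordinate of $H^\top B^\top X$ vanishes almost surely and (2) leaves $\theta_i$ undefined. We choose such columns to complete the orthonormal system, as the rank assumption permits. In all cases,

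$$\Sigma_g=\Sigma_{T^\top X}=I_d,\qquad H^\top B^\top X=\Lambda T^\top X\quad\text{a.s.} \tag{3}$$

**From (P) to (R).** Given $(g,T)$ feasible for (P), let $\Gamma=\operatorname{diag}(\rho_1,\dots,\rho_d)$. The *lift* of $(g,T)$ is $(\sqrt a\,g,\ \sqrt a\,T\Gamma)$. It is always feasible for (R).

Finally, we call $\mathcal C$ *stable* if $\sqrt a\,H^\top h\in\mathcal C$ whenever $h\in\mathcal C$, $\Sigma_h\succeq aI_d$, and $H\in\mathbb R^{d\times d}$ satisfies $H^\top\Sigma_hH=I_d$.

**Theorem 3.2** *Let $\mathcal C$ be any class of encoders and let $a>0$.*

*(i) Let $(h,B)$ solve (R), with output $(g,T)$. Then $(g,T)$ solves (P) if and only if $\sqrt a\,g\in\mathcal C$. In that case $\rho_i=\lambda_i$ for all $i$, the lift of every solution of (P) solves (R), and*

$$L^*=a(d-\Phi^*). \tag{4}$$

*(ii) If $\mathcal C$ is stable, then (4) holds whether or not the optima are attained, and the solutions of (P) are exactly the outputs of the solutions of (R).*

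The proof is in Section A.2.

## 4 REGRESSION UNDER INVERTIBILITY CONSTRAINTS

### 4.1 A counterexample to the published statement

Theorem 3.3 of BL asserts, for both of their classes and every $a>0$, that the output of a solution of (R) solves (P). After their equation (81), the proof minimizes over the covariance of the encoder as though it were a free variable. However, changing that covariance can take the encoder out of $\mathcal C$.

**Proposition 4.1** *Let $p=q=d=1$, let $Y$ be uniform on $K=[-1,1]$, and let $X=\varphi(Y)$, where $\varphi(y)=y+y^3$. Take $\mathcal C_{\rm NF}$ with $(m,M)=(1,4)$, or $\mathcal C_{\rm VAE}$ with $(m,M,\varepsilon)=(\tfrac12,4,\tfrac1{12})$. For every $a\in[\tfrac13,\tfrac{115}{336})$, both (P) and (R) have solutions, but no output of a solution of (R) is feasible for (P).*

**Remark 2** *Enlarging (P) to admit the whitened versions of all encoders feasible for (R) does not repair the statement. Section B.1 shows this by adding noise to $X$.*

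### 4.2 Valid forms of the equivalence

The obstruction comes entirely from the constant $m$. Write $\mathcal C_m$ for either class, with the other constants held fixed. We say that $m$ is *slack* at $h$ if $h\in\mathcal C_{m'}$ for some $m'<m$ in the VAE case, or for some $m'>m$ in the NF case.

**Corollary 4.1** *The following hold for both classes and every $a>0$.*

*(i) (Invertibility imposed after whitening.) Let*

$$\mathcal C^\sharp\equiv\{Ah:\ h\in\mathcal C_m,\ \Sigma_h=aI_d,\ A\in\mathbb R^{d\times d}\text{ invertible}\}.$$

*The solutions of (P) over the original class $\mathcal C_m$ are exactly the outputs of the solutions of (R) over $\mathcal C^\sharp$.*

*(ii) (Unspecified $m$.) The class $\bigcup_{m>0}\mathcal C_m$ is stable, so (P) and (R) over this class are equivalent.*

*(iii) (Slack $m$.) Let $(h,B)$ solve (R) over $\mathcal C_m$. If $m$ is slack at $h$ and $h(Y)-B^\top X$ has nonsingular covariance, then every output of $(h,B)$ solves (P) over $\mathcal C_m$.*

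## 5 DISCUSSION

The regression characterization of PLiCCA reduces to $d$ simple regressions and one norm inequality. The constraint set matters only in deciding whether the whitened encoder is admissible. For the classes of BL, the rescaled whitening map preserves centering, the reconstruction error and the upper Lipschitz bound on the encoder, but it can violate the prescribed bound on the inverse map.

Our results concern the population problems. We have not re-examined the relaxations by conditional generative models in Section 4 of BL, and the counterexample has no bearing on their empirical comparisons.

# Supplementary Materials

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

We use the following form of the Arzelà–Ascoli theorem. A pointwise bounded sequence of maps from a subset of a Euclidean space into $\mathbb R^k$, with a common Lipschitz constant, has a pointwise convergent subsequence.

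Let $(g_n,T_n)$ be a maximizing sequence and put $h_n=\sqrt a\,g_n$. In the VAE case, let $f_n$ be a decoder for $h_n$. In the NF case, ignore all statements about decoders.

Projecting the columns of $T_n$ onto the range of $\Sigma_X$ leaves $T_n^\top X$ unchanged almost surely. After this projection, $T_n^\top\Sigma_XT_n=I_d$ shows that $(T_n)$ is bounded. The centering conditions give

$$\|h_n(y)\|=\|\mathbb E[h_n(y)-h_n(Y)]\|\le M(\|y\|+\mathbb E\|Y\|),$$

$$\|f_n(z)\|=\|\mathbb E[f_n(z)-f_n(h_n(Y))]\|\le m(\|z\|+\sqrt{ad}).$$

Along a subsequence, therefore, $T_n\to T$, and $h_n\to h$ and $f_n\to f$ pointwise. The upper and lower Lipschitz inequalities pass to the limit. Since every $f_n$ is $m$-Lipschitz, also $f_n\circ h_n\to f\circ h$ pointwise.

The two displays bound $\|h_n(Y)\|$ and $\|f_n(h_n(Y))\|$ by a fixed multiple of $1+\|Y\|$. By dominated convergence, $h_n(Y)$ and $f_n(h_n(Y))$ converge in $L^2$. The remaining constraints and the objective involve only first and second moments, so they pass to the limit as well. Thus $(h/\sqrt a,\,T)$ solves (P). □

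### A.2 Proof of Theorem 3.2

If $g_i(Y)$ and $\theta_i^\top X$ have unit variance, then for any real $\lambda_i$,

$$\mathbb E\left[(g_i(Y)-\lambda_i\theta_i^\top X)^2\right]=1-\rho_i^2+(\lambda_i-\rho_i)^2.$$

Summing over $i$ gives, for any diagonal $\Lambda$,

$$L(g,T\Lambda)=d-\Phi(g,T)+\sum_i(\lambda_i-\rho_i)^2. \tag{5}$$

*Lifts.* By (5) with $\Lambda=\Gamma$, the lift of a feasible pair $(g,T)$ has loss $a(d-\Phi(g,T))$. Hence

$$L^*\le a(d-\Phi^*). \tag{6}$$

Moreover, whenever (4) holds, the lift of a solution of (P) solves (R).

*Outputs.* Let $(g,T)$ be an output of a feasible pair $(h,B)$. Since $HH^\top=\Sigma_h^{-1}\preceq a^{-1}I_d$, the map $\sqrt a\,H^\top$ is a contraction. Apply it to the residual $h(Y)-B^\top X$ and use (3) and (5):

$$L(h,B)\ \ge\ a\,L(g,T\Lambda)\ =\ a(d-\Phi(g,T))+a\sum_i(\lambda_i-\rho_i)^2. \tag{7}$$

*Part (i).* The condition $\sqrt a\,g\in\mathcal C$ is a constraint of (P), so it is necessary. If it holds, then $(g,T)$ is feasible by (3), and (7) and (6) give

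$$L^*\ \ge\ a(d-\Phi(g,T))+a\sum_i(\lambda_i-\rho_i)^2\ \ge\ a(d-\Phi^*)\ \ge\ L^*.$$

Equality holds throughout. This yields $\Phi(g,T)=\Phi^*$, $\lambda_i=\rho_i$, and (4).

*Part (ii).* By stability, every output is feasible for (P). Taking the infimum in (7) gives the reverse of (6), and hence (4). Outputs of solutions of (R) solve (P) by part (i). Conversely, let $(g,T)$ solve (P). Its lift solves (R), and for this lift the matrix in (1) is $\Gamma^2$. Choosing $\tilde H=I_d$ and $\Lambda=\Gamma$ exhibits $(g,T)$ as an output of the lift. □

## B Proofs for Section 4

### B.1 Proof of Proposition 4.1 and Remark 2

We have $1\le\varphi'\le4$ on $K$, and

$$\mathbb E[Y^2]=\tfrac13,\qquad \mathbb E[Y\varphi(Y)]=\tfrac8{15},\qquad \mathbb E[\varphi(Y)^2]=\tfrac{92}{105}.$$

Both classes contain $\varphi$ and the map $y\mapsto\sqrt{3a}\,y$. For $\mathcal C_{\rm VAE}$, use the decoders $\varphi^{-1}(z)/2$ and $z/(2\sqrt{3a})$. Each is $\frac12$-Lipschitz on $\mathbb R$ and returns $Y/2$, with reconstruction error $\frac1{12}$.

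The linear encoder has variance $a$, so (P) is feasible and has a solution by Theorem 3.1. The pair $(\varphi,1)$ is feasible for (R) and has zero loss. Thus (R) has solutions, and by continuity each satisfies $h=B\varphi$ on $K$. For any output of a solution, $\sqrt a\,g$ is then a multiple of $\varphi$ with variance $a$. It remains to show that

$$c\varphi\in\mathcal C\quad\Longrightarrow\quad \operatorname{Var}(c\varphi(Y))\ge\left(\tfrac58\right)^2\cdot\tfrac{92}{105}=\tfrac{115}{336}. \tag{8}$$

For $\mathcal C_{\rm NF}$, the slope at $0$ forces $|c|\ge1$. For $\mathcal C_{\rm VAE}$, let $f$ be a decoder and put $\hat Y=f(c\varphi(Y))$. Cauchy–Schwarz gives $\mathbb E[Y(Y-\hat Y)]\le\sqrt{\frac13\cdot\frac1{12}}=\frac16$. Therefore

$$\tfrac16\le\mathbb E[Y\hat Y]=\mathbb E[Y(\hat Y-f(0))]\le\tfrac{|c|}2\,\mathbb E|Y\varphi(Y)|=\tfrac{4|c|}{15}.$$

So $|c|\ge\frac58$ in both cases, which proves (8) and the proposition.

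For Remark 2, take $a=\frac13$ and $X=\varphi(Y)+\xi$, where $\xi$ is centered and independent of $Y$. Choose the variance of $\xi$ so large that $\gamma\equiv\operatorname{Corr}(\varphi(Y),X)$ satisfies $0<\gamma^2<\frac3{115}$. For any encoder $h$ feasible for (R),

$$\operatorname{Corr}(h(Y),X)=\gamma\operatorname{Corr}(h(Y),\varphi(Y)).$$

Hence the optimal encoders of the enlarged problem are the normalized multiples of $\varphi$. By (8), a feasible multiple of $\varphi$ has regression loss at least $\frac{115}{336}(1-\gamma^2)>\frac13$, whereas the identity encoder with $B=0$ has loss $\frac13$. No solution of (R) therefore has an output that solves the enlarged problem. □

### B.2 Proof of Corollary 4.1

Let $h\in\mathcal C_m$, let $A$ be invertible with $\|A\|\le1$, and put $\kappa=\|A^{-1}\|$. Then

$$Ah\in\mathcal C_{\kappa m}\ \ \text{(VAE case)},\qquad Ah\in\mathcal C_{m/\kappa}\ \ \text{(NF case)}. \tag{9}$$

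Indeed, $Ah$ is centered and $M$-Lipschitz. In the VAE case, the decoder $f\circ A^{-1}$ gives the same reconstruction. In the NF case, use $\|Az\|\ge\|z\|/\kappa$. In particular, $\mathcal C_m$ is invariant under orthogonal maps.

(i) The class $\mathcal C^\sharp$ is closed under invertible linear maps, so it is stable. If $h\in\mathcal C_m$ and both $h$ and $Ah$ have covariance $aI_d$, then $A$ is orthogonal and $Ah\in\mathcal C_m$. Thus $\mathcal C^\sharp$ and $\mathcal C_m$ define the same problem (P), and Theorem 3.2(ii) applies.

(ii) If $\Sigma_h\succeq aI_d$ and $H^\top\Sigma_hH=I_d$, then $HH^\top=\Sigma_h^{-1}$, so $A=\sqrt a\,H^\top$ is an invertible contraction. Now apply (9).

(iii) Suppose that $\Sigma_h$ has a unit eigenvector $v$ with eigenvalue $\sigma>a$, and let $A=I_d-tvv^\top$ for small $t>0$. Passing from $h$ to $Ah$ replaces this eigenvalue by $(1-t)^2\sigma\ge a$ and leaves the others unchanged. By slackness and (9), $Ah\in\mathcal C_m$. Hence $(Ah,BA)$ is feasible for (R). With $r=h(Y)-B^\top X$,

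$$L(Ah,BA)=L(h,B)-(2t-t^2)\,\mathbb E[(v^\top r)^2]<L(h,B),$$

a contradiction. So $\Sigma_h=aI_d$, the matrix $\sqrt a\,H^\top$ is orthogonal, and $\sqrt a\,g\in\mathcal C_m$. Theorem 3.2(i) completes the proof. □
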